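# Splitting with Fixed Storage at a Nearly Optimal Rate via Convex Representations of Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ergodic schemes of Passty and of Lehdili and Lemaire treat a sum of $m$ maximal monotone operators on a Hilbert space with a fixed number of stored vectors, but their estimates require about $N^2$ passes over the operators to reach a gap of order $1/N$. Methods of Douglas–Rachford type need about $N$ passes and about $m$ vectors. We prove that, for every integer $r\ge1$ and every $m$, $3r+5$ vectors and $O(N^{1+1/r}\log^r N)$ passes suffice, provided that each operator is accessed through the proximal mapping of a convex representation. Every maximal monotone operator has such a representation. For operators associated with closed convex–concave functions this mapping costs two resolvent evaluations, so nonsmooth minimax problems require only resolvents. No qualification condition is used. Weak limit points are zeros of the extended sum when that sum is maximal monotone, and the convergence is strong when the pointwise sum has a zero.

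*2020 Mathematics Subject Classification.* 47H05, 65K15, 90C25, 90C47.

*Key words and phrases.* Maximal monotone operators, enlargements, Fitzpatrick function, extended sum, saddle functions, splitting methods, storage.

## 1. Introduction and preliminaries

Convex programs, minimax problems and variational inequalities built from many simple pieces lead to the inclusion
$$0\in A_1x+\dots+A_mx,$$
where the $A_i$ are maximal monotone operators on a Hilbert space $X$. A *splitting method* solves it by working with one operator at a time. When $m$ is large, two costs matter: the number of passes over the list of operators, and the number of vectors kept in memory.

Conjugate duality supplies the principal example. Let $X=U\times V$, let $f$ be a proper lower semicontinuous convex function on $X$, and let
$$L(u,v):=\inf_\beta\{f(u,\beta)-\langle\beta,v\rangle\}$$
be its Lagrangian. Up to equivalence, every proper closed convex–concave function arises in this way. The *saddle operator* $A=\partial_uL\times\partial_v(-L)$ is maximal monotone and is described by
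$$(\alpha,\beta)\in A(u,v)\iff(\alpha,v)\in\partial f(u,\beta);\tag{1}$$
see Rockafellar [18]. Subdifferentials correspond to $V=\{0\}$.

The classical splitting methods fall into two groups. The scheme of Passty [16] and the barycentric-proximal method of Lehdili and Lemaire [9] carry only the current point and its average. Moudafi and Théra [12] proved, for two operators, that the averages satisfy a gap estimate involving only the enlargements of the operators. They deduced that weak limit points are zeros of the extended sum when it is maximal monotone. Their estimate reaches the order $1/N$ after about $N^2$ iterations.

Methods of Douglas–Rachford type, such as Spingarn's [23], have gap estimates of order $1/N$ after about $N$ iterations (see [11]), but they keep a multiplier for each operator. Ryu [20] for $m=3$, and Malitsky and Tam [10] in general, showed that a stationary resolvent splitting which uses each resolvent once per iteration must carry at least $m-1$ vectors. For recent methods of this kind see [25].

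For subdifferentials one can have both advantages, by applying an accelerated gradient method to the Moreau envelopes [24, Section 3]. A Lipschitz monotone term may be added [7]. This argument fails for nonsmooth saddle operators, whose Yosida regularizations are not gradients. We know of no published method for them, or for general monotone operators, that improves on the exponent $2$ with storage independent of $m$ and $N$.

Our aim is to show that every exponent larger than $1$ is attainable with fixed storage. The method visits $A_i$ through the proximal mapping $\Pi_i$ of a convex function representing it. For saddle operators, $\Pi_i$ amounts to two resolvent evaluations. For other operators it is a strongly convex problem that involves $A_i$ alone, but it may be much harder than a resolvent. We also show that the exponent cannot be smaller than $1$, and we give a randomized version in finite dimensions.

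The idea is that enlargements make the search for approximate multipliers at a *fixed* point a convex problem. This problem can be solved by an accelerated gradient method, and all $m$ multipliers can then be regenerated from the point and one further vector.

From now on $X$ is a real Hilbert space. For a maximal monotone operator $A$ and $\lambda>0$, we write $J^A_\lambda=(I+\lambda A)^{-1}$ and $A_\lambda=(I-J_\lambda^A)/\lambda$. The resolvent is nonexpansive, $A_\lambda x\in A(J^A_\lambda x)$, and
$$\langle A_\lambda x-A_\lambda x',x-x'\rangle\ge\lambda\|A_\lambda x-A_\lambda x'\|^2 .$$
For $\varepsilon\ge0$, the *$\varepsilon$-enlargement* [5] is
$$A^\varepsilon z:=\{b:\ \langle y-z,a-b\rangle\ge-\varepsilon\ \text{ for all }(y,a)\in\operatorname{Gr}A\}.$$
Its values are closed and convex, and $\bigcap_{\varepsilon>0}A^\varepsilon z=Az$.

A *convex representation* of $A$ is a lower semicontinuous convex function $h:X\times X\to\mathbb R\cup\{+\infty\}$ such that $h(y,a)\ge\langle y,a\rangle$ everywhere, with equality on $\operatorname{Gr}A$. Fitzpatrick [8] proved that one always exists. The inequality $h(y,a)\le\langle y,a\rangle+\varepsilon$ defines an enlargement of $A$ contained in $A^\varepsilon$; see Burachik and Svaiter [6].

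For $a,b\in X^m$ we put
$$\bar a:=\frac1m\sum_ia_i,\qquad\langle a,b\rangle:=\frac1m\sum_i\langle a_i,b_i\rangle,\qquad\|a\|^2:=\langle a,a\rangle .$$
Given a starting point $x_0$, we call $x\in X$ *$N$-accurate* if
$$\langle\bar b,x-z\rangle\le\varepsilon+\frac{\|x_0-z\|^2+\|b\|^2}{2N}\quad\text{whenever }\varepsilon\ge0,\ z\in X,\ b_i\in A_i^\varepsilon z\ \ (1\le i\le m).\tag{2}$$
This is the form of the ergodic estimates (9) and (18) of [12].

A *visit* to $A_i$ is a computation that uses no other operator. A *round* visits $A_1,\dots,A_m$ in turn. *Storage* is the largest number of vectors of $X$ held at any one time, including temporary ones. Forming a linear combination of stored vectors counts as an elementary operation, and so does evaluating a resolvent or a mapping $\Pi_i$.

## 2. Enlargements and Splitting Methods

We first recall the extended sum and the regularized problem behind the barycentric-proximal method, and then describe the new scheme.

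Let $A_1,\dots,A_m$ be maximal monotone, with convex representations $h_1,\dots,h_m$. Following Revalski and Théra [17], who treat $m=2$, define the *extended sum* by
$$T_ez:=\bigcap_{\varepsilon>0}\overline{A_1^\varepsilon z+\dots+A_m^\varepsilon z}.$$
The sets being closed here are convex, so their weak and norm closures agree.

For $\gamma>0$ and $s,t\in X$, put
$$\Pi_i^\gamma(s,t):=\operatorname*{argmin}_{(y,a)\in X\times X}\Big\{h_i(y,a)+\frac\gamma2\|y-s\|^2+\frac1{2\gamma}\|a-\gamma t\|^2\Big\}.\tag{3}$$
This is the proximal mapping of $h_i$ at $(s,\gamma t)$ for the norm $(\gamma\|y\|^2+\|a\|^2/\gamma)^{1/2}$. When $t=s$, the function being minimized equals
$$h_i(y,a)-\langle y,a\rangle+\frac\gamma2\|y+a/\gamma-s\|^2+\frac\gamma2\|s\|^2 .$$
Hence, as in Simons and Zălinescu [21],
$$\Pi_i^\gamma(s,s)=\big(J^{A_i}_{1/\gamma}s,\ (A_i)_{1/\gamma}s\big).\tag{4}$$

For the saddle operator (1) we use the representation
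$$h\big((u,v),(\alpha,\beta)\big):=f(u,\beta)+f^*(\alpha,v).$$
Write $s=(s_1,s_2)$ and $t=(t_1,t_2)$. Then
$$\Pi^\gamma(s,t)=\Big((u,v),\ \gamma\big(t-(u',v')\big)\Big),\quad\text{where }\ (u,v')=J^A_{1/\gamma}(s_1,t_2),\quad(u',v)=J^A_{1/\gamma}(t_1,s_2).\tag{5}$$
Indeed, problem (3) separates, and its optimality conditions are
$$\big(\gamma(s_1-u),\,t_2-\beta/\gamma\big)\in\partial f(u,\beta),\qquad(\alpha,v)\in\partial f\big(t_1-\alpha/\gamma,\,\gamma(s_2-v)\big).$$
With $v'=t_2-\beta/\gamma$ and $u'=t_1-\alpha/\gamma$, relation (1) turns them into (5).

Now fix $\gamma>0$ and an *anchor* $\omega=(c,d)\in X\times X^m$, and set $\kappa:=1+\gamma^2$. For $x,q\in X$ define
$$\big(y_i(x,q),a_i(x,q)\big):=\Pi_i^\gamma\big(x+d_i/\gamma,\ q+d_i/\gamma\big).\tag{6}$$
By (4), $a_i(x,x)=(A_i)_{1/\gamma}(x+d_i/\gamma)$. Consider the regularized problem
$$(\mathcal P_{\gamma,\omega})\qquad\text{find }x\in X\text{ such that }\ \rho(x):=x-c+\gamma\,\bar a(x,x)=0 .$$
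It is a step of the proximal method of multipliers [19]. It is equivalent to finding a fixed point of
$$x\longmapsto x-\frac{\rho(x)}\kappa=\frac c\kappa+\frac{\gamma^2}\kappa\cdot\frac1m\sum_i\Big(J^{A_i}_{1/\gamma}\big(x+d_i/\gamma\big)-d_i/\gamma\Big).\tag{7}$$
For $d=0$, this is the barycentric-proximal step with a small weight placed on $c$. It contracts with ratio $1-1/\kappa$, which accounts for the exponent $2$. We shall use it only for small $\gamma$, and reduce large values of $\gamma$ to smaller ones.

**The scheme.** Given an integer $r\ge1$ and a real $N\ge2$, put
$$p:=\max\{2,N^{1/r}\},\qquad\theta:=1/p,\qquad\gamma_j:=N\theta^{\,r-j}\quad(1\le j\le r).$$
We define procedures $S_j(\omega,x)$. Each one modifies $x$ and returns its last value. Inside $S_j$, the symbols $\kappa,y_i,a_i,\rho$ refer to $\gamma=\gamma_j$ and to the given anchor $\omega=(c,d)$.

The procedure $S_1$ applies the mapping (7) $\lceil\kappa\log(4p\kappa^2)\rceil$ times.

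For $j\ge2$, the procedure $S_j$ repeats the following three steps $\lceil2p\log(4p)\rceil$ times.

**(a)** Starting from $q_0=\tilde q_0=x$, perform $\lceil\sqrt\kappa\log(8p\kappa)\rceil$ iterations of
$$q_{k+1}=\tilde q_k-\frac{\tilde q_k-c+\gamma\,\bar a(x,\tilde q_k)}\kappa,\qquad\tilde q_{k+1}=q_{k+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,(q_{k+1}-q_k),$$
and let $q$ be the last $q_k$.

**(b)** Define $\omega'=(c',d')$ by
$$c'=c-(1-\theta)\gamma\,\bar a(x,q),\qquad d_i'=d_i-(1-\theta)\gamma\,\big(y_i(x,q)-x\big).$$

**(c)** Replace $x$ by $(1-\theta)x+\theta\,S_{j-1}(\omega',x)$.

The output $\hat x_N$ is obtained by applying $S_r((x_0,0),\cdot)$ successively $10r$ times, starting from $x_0$. The vectors $d_i$ are never kept. They are recomputed during each visit, as explained in the proof of Theorem 4. No coefficient of the scheme depends on the operators.

## 3. The Main Result

We measure progress by a convex function of $x$ alone. For a triple $P=(x,y,a)\in X\times X^m\times X^m$, put
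$$w:=(x,a),\qquad\xi:=\big(\bar a,(y_i-x)_i\big),\qquad H:=\frac1m\sum_ih_i(y_i,a_i).$$
The vectors $w,\xi\in X\times X^m$ depend linearly on $P$, and $\langle w,\xi\rangle=\langle y,a\rangle\le H$. Define
$$\Psi_{\gamma,\omega}(P):=H-\langle w,\xi\rangle+\frac1{2\gamma}\|w-\omega+\gamma\xi\|^2\ \ge0.\tag{8}$$
This is an error measure for proximal subproblems of the kind used by Solodov and Svaiter [22]. Expanding the square gives
$$\Psi_{\gamma,\omega}(P)=H-\langle\omega,\xi\rangle+\frac1{2\gamma}\|w-\omega\|^2+\frac\gamma2\|\xi\|^2,\tag{9}$$
so $\Psi_{\gamma,\omega}$ is convex. Finally, let
$$\varphi_{\gamma,\omega}(x):=\inf_{y,a}\Psi_{\gamma,\omega}(x,y,a),\qquad P(x,q):=\big(x,y(x,q),a(x,q)\big).$$
We drop the subscripts when they are fixed. By (4), the triple $P(x,x)$ satisfies $H=\langle w,\xi\rangle$ and $w-\omega+\gamma\xi=(\rho(x),0)$. Thus
$$\Psi(P(x,x))=\frac1{2\gamma}\|\rho(x)\|^2.\tag{10}$$

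The proof of the main theorem rests on three lemmas.

**Lemma 1.** *Problem $(\mathcal P_{\gamma,\omega})$ has a unique solution $x^*$, and for every $x\in X$,*
$$\|x-x^*\|^2\le2\gamma\,\varphi(x)\le\|\rho(x)\|^2\le\kappa^2\|x-x^*\|^2 .$$

*Proof.* Existence and uniqueness hold because (7) is a contraction. The second inequality follows from (10), and the third from the fact that $\rho$ is $\kappa$-Lipschitz.

For the first, put $P^*=P(x^*,x^*)$, so that $\Psi(P^*)=0$. By (9), for any $P=(x,y,a)$ and $0<t<1$,
$$0\le\Psi\big((1-t)P^*+tP\big)\le t\,\Psi(P)-\frac{t(1-t)}{2\gamma}\|x-x^*\|^2 .$$
Divide by $t$, let $t\to0$, and take the infimum over $(y,a)$. ∎

The next lemma is a convex form of the resolvent identity. It resembles Nesterov's dual extrapolation [14] in that the new anchor is built from an averaged residual.

**Lemma 2.** *Let $0<\theta<1$, let $P=(x,y,a)$ satisfy $\Psi_{\gamma,\omega}(P)<+\infty$, and put $\omega'=\omega-(1-\theta)\gamma\xi$. Then*
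$$\theta\,\varphi_{\theta\gamma,\omega'}(x)\le\Psi_{\gamma,\omega}(P),\tag{11}$$
*and for every $x'\in X$,*
$$\varphi_{\gamma,\omega}\big((1-\theta)x+\theta x'\big)\le(1-\theta)\Psi_{\gamma,\omega}(P)+\theta\,\varphi_{\theta\gamma,\omega'}(x').\tag{12}$$

*Proof.* Since $w-\omega'+\theta\gamma\xi=w-\omega+\gamma\xi$, formula (8) gives $\theta\Psi_{\theta\gamma,\omega'}(P)\le\Psi_{\gamma,\omega}(P)$. This proves (11).

Let $P'=(x',y',a')$, with associated quantities $w',\xi',H'$. In (9), use the exact convexity identity for $\|\xi\|^2$ and convexity for the other terms. We get
$$\Psi_{\gamma,\omega}\big((1-\theta)P+\theta P'\big)\le(1-\theta)\Psi_{\gamma,\omega}(P)+\theta Q,$$
where
$$\begin{aligned}Q&:=\Psi_{\gamma,\omega}(P')-\frac{(1-\theta)\gamma}2\|\xi-\xi'\|^2\\&=H'-\langle\omega',\xi'\rangle+\frac{\theta\gamma}2\|\xi'\|^2+\frac1{2\gamma}\|w'-\omega\|^2-\frac{(1-\theta)\gamma}2\|\xi\|^2 .\end{aligned}$$
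Now $w'-\omega=\theta\,\dfrac{w'-\omega'}\theta+(1-\theta)(-\gamma\xi)$, so
$$\|w'-\omega\|^2\le\frac1\theta\|w'-\omega'\|^2+(1-\theta)\gamma^2\|\xi\|^2 .$$
Therefore $Q\le\Psi_{\theta\gamma,\omega'}(P')$. Taking the infimum over $(y',a')$ gives (12). ∎

The averaged triple in this proof need not be remembered. Step (a) rebuilds one that is almost as good from its first component alone.

**Lemma 3.** *Fix $\gamma$, $\omega$ and $x$. There are convex functions $g_i$ on $X$, with $\gamma$-Lipschitz gradients $\nabla g_i(q)=a_i(x,q)$, such that*
$$G(q):=\frac1m\sum_ig_i(q)+\frac{\|q-c\|^2-\|x-c\|^2}{2\gamma}$$
*satisfies*
$$G(x)-\min G\le\varphi(x),\qquad\Psi(P(x,q))\le\varphi(x)+\kappa\,\big(G(q)-\min G\big)\quad(q\in X).\tag{13}$$
*The vector $q$ produced by step (a) satisfies*
$$\Psi(P(x,q))\le(1+\theta/4)\,\varphi(x).\tag{14}$$

*Proof.* Put
$$g_i(q):=\max_{y_i,a_i}\Big\{\langle q,a_i\rangle-h_i(y_i,a_i)+\langle d_i,y_i-x\rangle-\frac\gamma2\|y_i-x\|^2-\frac1{2\gamma}\|a_i-d_i\|^2\Big\}.$$
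Completing the squares shows that the maximizer is the pair (6). Thus $g_i$ is finite and convex, and $a_i(x,q)\in\partial g_i(q)$. Proximal mappings are nonexpansive, so $q\mapsto a_i(x,q)$ is $\gamma$-Lipschitz. It is therefore the gradient of $g_i$.

Consequently $G$ is $(1/\gamma)$-strongly convex, and its gradient
$$\nabla G(q)=\bar a(x,q)+(q-c)/\gamma$$
is $(\kappa/\gamma)$-Lipschitz.

Subtracting $\frac1{2\gamma}\|q-c+\gamma\bar a\|^2$ from (9) removes $\frac\gamma2\|\bar a\|^2$, the only term that couples different indices. Minimizing index by index, we obtain
$$-G(q)=\min_{y,a}\Big\{\Psi(x,y,a)-\frac1{2\gamma}\|q-c+\gamma\bar a\|^2\Big\},$$
and the minimum is attained at $P(x,q)$. Hence, for all $q$,
$$-G(q)\le\varphi(x),\qquad\Psi(P(x,q))=-G(q)+\frac\gamma2\|\nabla G(q)\|^2 .$$
Since $\gamma\nabla G(x)=\rho(x)$, comparison with (10) shows that $G(x)=0$. This gives the first inequality in (13). The second follows from $\frac\gamma2\|\nabla G(q)\|^2\le\kappa\,(G(q)-\min G)$.

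Step (a) is Nesterov's accelerated gradient method for $G$, whose condition number is at most $\kappa$. Its standard estimate [13, Section 2.2], which holds in any Hilbert space, is
$$G(q_k)-\min G\le2\,(1-\kappa^{-1/2})^k\,\big(G(q_0)-\min G\big).$$
For $q_0=x$ and $k\ge\sqrt\kappa\log(8p\kappa)$, the right side is at most $\theta\varphi(x)/(4\kappa)$. Now (14) follows from (13). ∎

**Theorem 4.** *Let $A_1,\dots,A_m$ be maximal monotone operators on a real Hilbert space, with convex representations $h_1,\dots,h_m$. Let $x_0\in X$, let $r\ge1$ be an integer, and let $N\ge2$. Then $\hat x_N$ can be computed with at most*
$$3r+5\ \text{ stored vectors}\qquad\text{and}\qquad C_r\,N^{1+1/r}(\log N)^r\ \text{ rounds},$$
*where $C_r$ depends only on $r$, and each visit to $A_i$ evaluates $\Pi_i$ at most $r$ times. Moreover:*

1. *The point $\hat x_N$ is $N$-accurate.*
2. *If the extended sum $T_e$ is maximal monotone, then every weak limit of a sequence $\hat x_{N_k}$ with $N_k\to\infty$ is a zero of $T_e$.*
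3. *Suppose that $b_i\in A_iz$ and $\bar b=0$ for some $z$ and $b$, and put $D^2=\|x_0-z\|^2+\|b\|^2$. Then $\hat x_N$ converges strongly to a zero of $A_1+\dots+A_m$ as $N\to\infty$. The points $y_i=J^{A_i}_{1/N}\hat x_N$ and $a_i=(A_i)_{1/N}\hat x_N\in A_iy_i$ satisfy*
$$\Big(\frac1m\sum_i\|y_i-\hat x_N\|^2\Big)^{1/2}\le\frac DN,\qquad\|\bar a\|\le\frac{2D}N .$$

*Proof.* **Contraction.** We show by induction on $j$ that, for all $\omega$ and $x$,
$$\varphi_{\gamma_j,\omega}\big(S_j(\omega,x)\big)\le\frac\theta4\,\varphi_{\gamma_j,\omega}(x).\tag{15}$$
By Lemma 1, $n$ applications of (7) multiply $\varphi$ by at most $\kappa^2e^{-2n/\kappa}$. This settles $j=1$.

Let $j\ge2$ and consider one execution of (a)–(c). Put $P=P(x,q)$ and $x'=S_{j-1}(\omega',x)$. The anchor in step (b) is that of Lemma 2, and $\gamma_{j-1}=\theta\gamma_j$. The induction hypothesis and (11) give
$$\varphi_{\gamma_{j-1},\omega'}(x')\le\frac\theta4\,\varphi_{\gamma_{j-1},\omega'}(x)\le\frac14\,\Psi_{\gamma_j,\omega}(P).$$
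By (12) and (14),
$$\varphi_{\gamma_j,\omega}\big((1-\theta)x+\theta x'\big)\le\Big(1-\frac{3\theta}4\Big)\Big(1+\frac\theta4\Big)\varphi_{\gamma_j,\omega}(x)\le\Big(1-\frac\theta2\Big)\varphi_{\gamma_j,\omega}(x).$$
After $\lceil2p\log(4p)\rceil$ repetitions we obtain (15).

**Storage.** Suppose that $S_j$ is running inside $S_{j+1},\dots,S_r$. For each level $k>j$, keep its current vectors $c^{(k)},x^{(k)},q^{(k)}$. They do not change while the lower levels run.

Apart from linear combinations of stored vectors, $S_j$ needs only means of the form $\bar a(x,q)$. One round computes such a mean as follows. On visiting $A_i$, set $d_i=0$, and for $k=r,r-1,\dots,j+1$ perform
$$(y_i,a_i)\leftarrow\Pi_i^{\gamma_k}\big(x^{(k)}+d_i/\gamma_k,\ q^{(k)}+d_i/\gamma_k\big),\qquad d_i\leftarrow d_i-(1-\theta)\gamma_k\big(y_i-x^{(k)}\big).$$
By step (b), the result is the $i$th dual component of the anchor at level $j$. One more evaluation of $\Pi_i$ gives $a_i(x,q)$. Add $a_i(x,q)/m$ to an accumulator and discard the other vectors of the visit.

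A visit thus uses at most $r$ evaluations and five vectors: $d_i$, two arguments and two values. Levels $2,\dots,r$ hold three vectors each, and level $1$ holds two. The vector $\tilde q_k$ of step (a) can occupy a place belonging to level $1$, which is idle at that time. With the accumulator, the total is $5+3(r-1)+2+1=3r+5$.

**Rounds.** Let $R_j$ be the number of rounds used by $S_j$. Since $N\le p^r$, we have $\gamma_j\le p^j$. With constants depending only on $r$,
$$R_1=O(p^2\log p),\qquad R_j\le\lceil2p\log(4p)\rceil\,\big(O(p^j\log p)+R_{j-1}\big).$$
Hence $R_j=O(p^{j+1}\log^jp)$. The whole scheme uses $10rR_r$ rounds. The stated bound follows because $p\le2N^{1/r}$ and $p\le N$.

**Accuracy.** Take $\gamma=N$ and $\omega=(x_0,0)$. Let $x_N^*$ solve $(\mathcal P_{\gamma,\omega})$, and write $x=\hat x_N$. Lemma 1 and (15) give
$$\|\rho(x)\|^2\le\kappa^4(4p)^{-10r}\|x_0-x_N^*\|^2 .$$
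As $\kappa\le2p^{2r}$, we have $(4p)^{10r}\ge4\kappa^5$. Therefore
$$\|x-x_N^*\|\le\|\rho(x)\|\le\frac{\|x_0-x_N^*\|}{2N}.\tag{16}$$
In particular $2\|\rho(x)\|\le\|x_0-x\|+\|\rho(x)\|$, so that
$$\zeta:=\|\rho(x)\|^2-\|x-x_0\|^2\le0 .$$

Put $a_i=(A_i)_{1/N}x$, $y_i=x-a_i/N$ and $x^+=x_0-N\bar a=x-\rho(x)$. For every $z$,
$$2N\langle\bar a,x-z\rangle=\|x_0-z\|^2-\|x^+-z\|^2+\zeta.\tag{17}$$
Let $b_i\in A_i^\varepsilon z$. Averaging the inequalities $\langle y_i-z,a_i-b_i\rangle\ge-\varepsilon$ gives
$$\langle\bar b,x-z\rangle\le\varepsilon+\langle\bar a,x-z\rangle-\frac1N\langle a,a-b\rangle .$$
Using (17) and $2\langle a,a-b\rangle\ge\|a\|^2-\|b\|^2$, we arrive at
$$2N\big(\langle\bar b,x-z\rangle-\varepsilon\big)+\|x^+-z\|^2+\|a\|^2\le\|x_0-z\|^2+\|b\|^2+\zeta.\tag{18}$$
This proves assertion 1.

**Convergence.** For assertion 2 we argue as in [12]. Let $x_\infty$ be a weak limit. By (2), $\langle\bar b,x_\infty-z\rangle\le\varepsilon$ whenever $b_i\in A_i^\varepsilon z$. Passing to the closure and letting $\varepsilon\to0$ gives $\langle z^*,x_\infty-z\rangle\le0$ for all $(z,z^*)\in\operatorname{Gr}T_e$. Maximality yields $0\in T_ex_\infty$.

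Under the hypothesis of assertion 3, (18) gives $\|a\|\le D$ and $\|x^+-z\|\le D$. Thus $N\|\bar a\|=\|x_0-x^+\|\le2D$, and both estimates follow.

It remains to prove strong convergence. Consider the Kuhn–Tucker operator on $X\times X^m$,
$$M(x,a):=\big\{\big(\bar a,(y_i-x)_i\big):\ y_i\in A_i^{-1}a_i\big\}.$$
It is maximal monotone, being the sum of a maximal monotone operator and a bounded skew linear one (compare [4]). Its zeros are the pairs $(z,b)$ with $b_i\in A_iz$ and $\bar b=0$. The point $x_N^*$ is the first component of $J^M_N(x_0,0)$.

When a maximal monotone operator has a zero, its resolvents converge strongly, as the parameter tends to infinity, to the projection onto its zero set [2, Chapter 23]. So $x_N^*$ converges strongly to a zero of $A_1+\dots+A_m$. By (16), $\hat x_N$ has the same limit. ∎

**Corollary 5.**

- *Suppose that all the $A_i$ are saddle operators (1) on $X=U\times V$, and let $0<\delta\le1$. An $N$-accurate point can be computed with at most $3/\delta+8$ stored vectors and $C_\delta N^{1+\delta}$ evaluations of the resolvents of each $A_i$, where $C_\delta$ depends only on $\delta$. The only other operations are linear combinations and exchanges of the $V$-components of two vectors.*
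- *If in addition the Lagrangians $L_i$ are finite and $K$-Lipschitz, then $L=\frac1m\sum_iL_i$ and $(\hat u,\hat v)=\hat x_N$ satisfy*
$$L(\hat u,v)-L(u,\hat v)\le\frac{\|x_0-(u,v)\|^2+K^2}{2N}\qquad\text{for all }(u,v)\in X .$$
- *Let $A_1,A_2$ be arbitrary maximal monotone operators. Suppose that their extended sum has a zero $z$ at which $A_1^\varepsilon z$ is bounded for some $\varepsilon>0$, as under the convergence hypothesis of [12, Theorem 2]. Then $\hat x_N$ converges strongly to a zero of $A_1+A_2$.*

*Proof.* For the first assertion, take $r=\lfloor1/\delta\rfloor+1$ in Theorem 4 and evaluate $\Pi_i$ by (5). The two resolvents again use two arguments and two values.

For the second, keep the notation of (17), and write $y_i=(u_i,v_i)$ and $z=(u,v)$. The inclusion $a_i\in A_iy_i$ gives $L_i(u_i,v)-L_i(u,v_i)\le\langle a_i,y_i-z\rangle$. Since $\hat x_N-y_i=a_i/N$, the Lipschitz property yields
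$$L_i(\hat u,v)-L_i(u,\hat v)\le\langle a_i,\hat x_N-z\rangle+\frac{\sqrt2K\|a_i\|-\|a_i\|^2}N\le\langle a_i,\hat x_N-z\rangle+\frac{K^2}{2N}.$$
Average over $i$ and apply (17).

For the third, choose $b_n\in A_1^{1/n}z$ and $b_n'\in A_2^{1/n}z$ with $b_n+b_n'\to0$. A subsequence of $(b_n)$ converges weakly to some $b$. The enlargements are nested and have weakly closed values, so $b\in A_1z$ and $-b\in A_2z$. Assertion 3 of Theorem 4 applies. ∎

The deterministic scheme makes $m$ visits per round. Choosing the operators at random replaces this factor by $\sqrt m$ in the leading term.

**Theorem 6.** *In the setting of Theorem 4, let $X$ be finite-dimensional. There is a randomized method that stores at most $3r+C$ vectors, makes at most*
$$C_r'\,\big(m+\sqrt m\,N^{1+1/r}\big)(\log N)^{r+1}$$
*evaluations of the mappings $\Pi_i$ in total, and returns a point $x$ such that*
$$\mathbb E\,\sup\Big\{\langle\bar b,x-z\rangle-\varepsilon-\frac{\|x_0-z\|^2+\|b\|^2}{2N}\ :\ \varepsilon\ge0,\ z\in X,\ b_i\in A_i^\varepsilon z\Big\}\le0 .$$
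*Here $C$ is an absolute constant and $C_r'$ depends only on $r$. For saddle operators, each evaluation of $\Pi_i$ is two resolvent evaluations.*

*Proof.* Take $p=\max\{2,(N/\sqrt m)^{1/r}\}$, and define $\theta$ and $\gamma_j$ as before. Then $p\le N$ and $\gamma_j\le\min\{N,\sqrt m\,p^j\}$. We change step (a) and the procedure $S_1$. As shown above, one visit computes any individual vector $a_i(x,q)$.

In step (a) we use the following result of Allen-Zhu [1, Theorem 2.1]. Consider the mean of $m$ convex functions with $\Lambda$-Lipschitz gradients, plus a $\mu$-strongly convex function whose proximal mapping is available. His method multiplies the error in the function value, in expectation, by at most $\eta\le1/2$, using $O\big((m+\sqrt{m\Lambda/\mu})\log(1/\eta)\big)$ component gradients. It stores a bounded number of vectors.

Apply it to the function $G$ of Lemma 3, starting from $x$, with $\Lambda=\gamma$, $\mu=1/\gamma$ and $\eta=\theta/(4\kappa)$. By (13), inequality (14) holds in expectation. The cost at level $j$ is $O(mp^j\log N)$ visits.

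In $S_1$ we use the recursive estimator of [15], which was applied to cocoercive equations in [3]. We include the estimate. The mappings $F_i(x)=x-c+\gamma a_i(x,x)$ have mean $\rho$. By the cocoercivity of the Yosida regularization,
$$\langle F_ix-F_ix',x-x'\rangle\ge\max\big\{\|x-x'\|^2,\ \|F_ix-F_ix'\|^2/\kappa\big\}.$$
Set $\tau=1/(17\kappa)$, $s_0=x$ and $e_0=\rho(x)$. With independent uniformly distributed indices $i_k$, let
$$s_{k+1}=s_k-\tau e_k,\qquad\Delta_k=F_{i_k}s_{k+1}-F_{i_k}s_k,\qquad e_{k+1}=e_k+\Delta_k .$$
Then $2\langle e_k,\Delta_k\rangle\le-\tau\|e_k\|^2-17\|\Delta_k\|^2$, and so
$$\|e_{k+1}\|^2\le(1-\tau)\|e_k\|^2-16\|\Delta_k\|^2 .$$
For $n=\lceil51\kappa\rceil$, both $\|e_n\|^2$ and $\sum_{k<n}\|\Delta_k\|^2$ are at most $\|e_0\|^2/16$.

The sequence $e_k-\rho(s_k)$ is a martingale starting at $0$, whose increments are the $\Delta_k$ minus their conditional means. Thus $\mathbb E\|e_n-\rho(s_n)\|^2\le\|e_0\|^2/16$, and
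$$\mathbb E\|\rho(s_n)\|^2\le\tfrac14\|\rho(x)\|^2 .$$
By Lemma 1, $O(\log N)$ restarts give (15) in expectation for $j=1$. They cost $O((m+\kappa)\log N)=O(mp^2\log N)$ visits.

Inequalities (11) and (12) hold for every outcome. Taking conditional expectations in the induction of Theorem 4 therefore gives (15) in expectation at every level. The same recurrence as before shows that $S_r$ makes $O(mp^{r+1}\log^rN)$ visits, and
$$mp^{r+1}\le2^{r+1}m+\sqrt m\,N^{1+1/r}.$$
After $O(\log N)$ calls to $S_r$, (16) holds in root mean square. Minkowski's inequality then gives $\mathbb E\zeta\le0$, and (18) completes the proof. ∎

For comparison, consider the minimization, to within $1/N$, of the mean of $m$ convex $1$-Lipschitz functions on the unit ball of a space of large dimension. Woodworth and Srebro [24] showed that, even with unlimited storage, this requires $\Omega(mN)$ proximal evaluations deterministically. With randomization it requires $\Omega(m+\sqrt m\,N)$ when $N>10\sqrt m$. A chain construction of the kind they use gives the following lower bound for our criterion (2).

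**Proposition 7.** *For every $n\ge1$ there are two subdifferentials $A_1,A_2$ on $\mathbb R^{2n+1}$, whose sum has a zero, with the following property. Let $x$ be produced from $x_0=0$ in $n$ rounds by linear combinations, resolvents and the mappings (5), with any storage and any number of evaluations per visit. If $x$ is $N$-accurate, then $n\ge(N-2)/4$.*

*Proof.* Put $\sigma=(2n+1)^{-1/2}$. Let $A_1,A_2$ be the normal cone operators of
$$C_1=\{t:\ t_1=\sigma,\ t_{2k}=t_{2k+1}\ (1\le k\le n)\},\qquad C_2=\{t:\ t_{2k-1}=t_{2k}\ (1\le k\le n)\}.$$
Their resolvents are the projections onto these sets. Let $E_k$ be the span of the first $k$ basis vectors $e_1,\dots,e_k$. The first projection preserves $E_k$ for odd $k$, and the second preserves $E_k$ for even $k$. Hence $x\in E_{2n}$.

The unit vector $z=\sigma(1,\dots,1)$ lies in $C_1\cap C_2$, so it is a zero of $A_1+A_2$. The vectors
$$b_1=-\sigma\Big(e_1+\sum_{k=1}^n(e_{2k+1}-e_{2k})\Big)\in A_1z,\qquad b_2=-\sigma\sum_{k=1}^n(e_{2k}-e_{2k-1})\in A_2z$$
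have norm at most $1$, and $\bar b=-\sigma e_{2n+1}/2$. Inequality (2) gives $\sigma^2/2\le1/N$, that is, $N\le4n+2$. ∎

Thus the infimum of the exponents of $N$ attainable with fixed storage is $1$, the same as with unlimited storage. This holds for saddle operators accessed through their resolvents, and for all maximal monotone operators accessed through the mappings $\Pi_i$. We have not shown that $1+1/r$ is the best exponent for a given storage. Nor have we shown that, for a general maximal monotone operator, $\Pi_i$ can be replaced by a bounded number of resolvent evaluations.
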